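# Where does the contingent epiderivative of a convex set-valued map exist?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The contingent epiderivative of a $K$-convex map into $R^n$ exists in every possible direction as soon as it exists in the direction $0$. We ask what its domain can be for maps from a separable Banach space into a Banach space. Every closed convex pointed cone $K$ obeys a zero-one law: either existence at $0$ always implies contingent epidifferentiability, or every analytic cone occurs as the domain. The first case holds under an intersection condition on the faces of $K$. For facially exposed cones in separable spaces this condition is also necessary. For the natural cones of $\ell^p$, $L^p[0,1]$ ($1\le p<\infty$), $c_0$ and $C[0,1]$, the nonempty domains are exactly the analytic cones. Every nonreflexive space has an ordering cone for which all PCA cones occur.

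**Keywords:** Contingent epiderivative, vector optimization, domination property, faces of cones, analytic sets, sensitivity analysis

## 1. Introduction

Bednarczuk and Song (1998) and Chen and Jahn (1998) defined the contingent epiderivative $D_\uparrow F(\bar x,\bar y)$ of a set-valued map through minimal points, so its values may be empty. For a $K$-convex map into $R^n$, one direction decides the matter. By Lemma 2 of Bednarczuk and Song (1998), the condition $D_\uparrow F(\bar x,\bar y)(0)\ne\emptyset$ implies

$$\mathrm{epi}(D_\uparrow F(\bar x,\bar y))=T_{\mathrm{epi}(F)}(\bar x,\bar y).\tag{1}$$

Thus, at an interior point $\bar x$ of $\mathrm{dom}(F)$, the epiderivative exists in all directions or in none. We ask which sets of directions can occur when $R^n$ is replaced by a Banach space.

Earlier results in infinite dimensions give sufficient conditions for existence. They combine boundedness from below with a Daniell cone (Chen and Jahn, 1998) or with a bounded base (Lemma 1 of Bednarczuk and Song, 1998, based on Ha, 1994). For the single-valued epiderivative see Rodríguez-Marín and Sama (2007), and for minimal points and the domination property see Borwein (1983) and Luc (1989, 1990). As far as we know, the set of directions of existence has not been described.

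In Section 2 we extend the lemma quoted above to cones whose faces have an intersection property. These cones need not be normal or have a bounded base. In Section 3 we prove the main result: if a cone allows the epiderivative to exist at $0$ and to fail in one possible direction, then it allows every analytic cone in a separable Banach space as the domain. We deduce that the condition of Section 2 is exact for facially exposed cones in separable spaces. In Section 4 we show that, in separable spaces, non-analytic domains occur for some ordering cone precisely when the image space is not reflexive. Section 5 gives consequences for optimality conditions and sensitivity.

## 2. Contingent epiderivative of $K$-convex mappings

Throughout, $X$ and $Y$ are real Banach spaces, $B_Y$ is the closed unit ball, and $K\subset Y$ is a closed convex pointed cone with dual cone $K^*$. For $A\subset Y$ and a set-valued map $F:X\to Y$ put

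$$\mathrm{Min}A=\{a\in A\mid (A-a)\cap(-K)=\{0\}\},\qquad \mathrm{epi}(F)=\{(x,y)\mid y\in F(x)+K\}.$$

The map is $K$-*convex* if $\mathrm{epi}(F)$ is convex. The contingent cone to a convex set $A$ at $z\in A$ is $T_A(z)=\mathrm{cl\,cone}(A-z)$. For $T\subset X\times Y$ we write $T(u)=\{y\mid(u,y)\in T\}$. The recession cone of a closed convex set $C$ is denoted by $0^+C$. A point $a\in A$ is *Benson proper minimal* if $\mathrm{cl\,cone}(A+K-a)\cap(-K)=\{0\}$.

DEFINITION **1 (Bednarczuk and Song (1998), Chen and Jahn (1998))** *Let $F$ be $K$-convex, $\bar y\in F(\bar x)$ and $T=T_{\mathrm{epi}(F)}(\bar x,\bar y)$. The contingent epiderivative is given by*

$$D_\uparrow F(\bar x,\bar y)(u)=\mathrm{Min}\,T(u).$$

*The map $F$ is contingently epidifferentiable at $(\bar x,\bar y)$ if $\mathrm{Min}\,T(u)\ne\emptyset$ whenever $T(u)\neq\emptyset$.*

DEFINITION **2** *A nonempty closed convex set $C\subset Y$ is admissible if $C+K=C$ and $0^+C\cap(-K)=\{0\}$. The cone $K$ has property* (M) *if every admissible set has a minimal point.*

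The set $T$ in Definition 1 is a closed convex cone containing $\{0\}\times K$. Hence $0^+T(u)=T(0)$ whenever $T(u)\neq\emptyset$. If $T(0)\cap(-K)\ne\{0\}$, no $T(u)$ has a minimal point. Otherwise $0\in\mathrm{Min}\,T(0)$, and every nonempty $T(u)$ is admissible. The domain of the epiderivative is therefore either empty or a *cone*, by which we mean a set containing $0$ and invariant under multiplication by positive numbers. This cone need not be convex.

EXAMPLE **1** Let $X=R^2$, $Y=R\times\ell^2$, $K=R_+\times\ell^2_+$ and

$$F(u)=\{(t,z)\mid t\ge\|u\|_2,\ \ z_j\ge\|u\|_\infty-t\ \text{ for all } j\}.$$

The graph of $F$ is a closed convex cone equal to $\mathrm{epi}(F)$, so $D_\uparrow F(0,0)(u)=\mathrm{Min}F(u)$. If $\|u\|_2=\|u\|_\infty$, then $(\|u\|_2,0)$ is minimal. Otherwise $\|u\|_\infty-t<0$ for each $(t,z)\in F(u)$. Since $z_j\to0$, some coordinate $z_j$ can then be lowered. The domain of $D_\uparrow F(0,0)$ is the union of the two coordinate axes.

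A *face* of $K$ is a convex cone $G\subset K$, not necessarily closed, such that $k,k'\in K$ and $k+k'\in G$ imply $k,k'\in G$. The faces $K\cap\ker f$ with $f\in K^*$ are *exposed*. We call $K$ *facially exposed* if the closure of each face is an exposed face.

DEFINITION **3** *The cone $K$ is facially compact if $\bigcap_{G\in\mathcal G}\mathrm{cl}\,G\ne\{0\}$ for every nonempty, downward directed family $\mathcal G$ of nonzero faces of $K$.*

THEOREM **1** *Let $K$ be facially compact. Then $C=\mathrm{Min}C+K$ for every admissible set $C$. Consequently, (1) holds for every $K$-convex map $F$ with $D_\uparrow F(\bar x,\bar y)(0)\ne\emptyset$.*

Proof. Let $\mathcal B$ be the set of all $f\in Y^*$ that are bounded below on $C$. It is a convex cone contained in $K^*$, so the faces $K\cap\ker f$, $f\in\mathcal B$, form a downward directed family. If $k$ lies in all of them, then $-k\in0^+C$, because $C$ is an intersection of closed half-spaces. Hence $k=0$. By facial compactness one of these faces is $\{0\}$. In other words, some $\varphi\in\mathcal B$ is strictly positive on $K\setminus\{0\}$.

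For $y\in C$ put

$$G(y)=\{k\in K\mid y-\tau k\in C\text{ for some }\tau>0\}.$$

Since $C$ is convex and $C+K=C$, the set $G(y)$ is a face, and $G(y')\subset G(y)$ for $y'\in C\cap(y-K)$. The point $y$ is minimal if and only if $G(y)=\{0\}$.

Fix $y_0\in C$. Given $y_{n-1}$, the functional $\varphi$ is bounded below on the closed set $A_n=C\cap(y_{n-1}-K)$. The variational principle of Ekeland (1974) gives $y_n\in A_n$ with

$$\varphi(y)\ge\varphi(y_n)-\tfrac1n\|y-y_n\|,\quad\text{for all } y\in A_n.$$

Taking $y=y_n-\tau k$, we obtain $\varphi(k)\le\|k\|/n$ for all $k\in G(y_n)$, and hence for all $k\in\mathrm{cl}\,G(y_n)$. Thus $\bigcap_n\mathrm{cl}\,G(y_n)=\{0\}$. The faces $G(y_n)$ decrease, so one of them is $\{0\}$. The corresponding $y_n$ is minimal, and $y_0\in y_n+K$.

The last assertion follows by taking $C=T(u)$. ■

The variational approach to minimal points goes back to Phelps (1974). Here the intersection property makes the iteration stop, so that no convergence of $\{y_n\}$ is needed.

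A cone with a weakly compact base is facially compact, since the closures of its faces are weakly closed. For such cones Theorem 1 also follows from classical compactness arguments (cf. Borwein, 1983). Example 3 below gives cones of a different kind. In the opposite direction we have the following test.

PROPOSITION **1** *Let $f_1,f_2,\ldots\in K^*$. Suppose that any finitely many of the $f_j$ have a common zero in $K\setminus\{0\}$, while the whole sequence has none. Then $K$ does not have property* (M).

Proof. We may assume that $\|f_j\|\le1$. The set $C=\{y\mid f_j(y)\ge-j\text{ for all }j\}$ is admissible. Given $y\in C$, take $N\ge\|y\|+1$ and a unit vector $k\in K$ annihilated by $f_1,\dots,f_N$. Then $y-k\in C$, so $y$ is not minimal. ■

EXAMPLE **2** The positive cone of an infinite-dimensional separable Banach lattice never has property (M). Take a strictly positive functional $\varphi$ and pairwise disjoint elements $x_1,x_2,\ldots>0$. For $k\in K$ put

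$$f_j(k)=\sup_n\varphi(k\wedge nx_j)\quad(j\ge1),\qquad f_0(k)=\varphi(k)-\sum_{j\ge1}f_j(k).$$

These functions are additive, and by disjointness they lie between $0$ and $\varphi$. They therefore extend to elements of $K^*$. Their sum is $\varphi$, and $f_0,\dots,f_{n-1}$ vanish at $x_n$. Hence Proposition 1 applies.

EXAMPLE **3** Let $N$ be a continuous norm on a Banach space $Z$, and let $K=\{(z,t)\in Z\times R\mid N(z)\le t\}$. If $N$ is strictly convex, every nonzero face other than $K$ is a ray, so $K$ is facially compact. For $Z=C[0,1]$ and $N=\|\cdot\|_{L^2}$ this cone has unbounded order intervals. It is not normal and has no bounded base, yet Theorem 1 applies.

For $Z=c_0$ and $N=\|\cdot\|_\infty$, the cone has a bounded base and nonempty interior. It fails (M), by Proposition 1 with $f_j(z,t)=t-z_j$.

## 3. The domain of the contingent epiderivative

In this section and the next, $X$ is separable. Let $\mathcal D(K)$ be the family of all nonempty sets $\mathrm{dom}(D_\uparrow F(\bar x,\bar y))$, where $F:X\to Y$ is $K$-convex, $\bar x\in\mathrm{int}(\mathrm{dom}(F))$ and $\bar y\in F(\bar x)$.

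We use the following facts from Kechris (1995). A subset of a Polish space $Z$ is *analytic* if it is the projection of a closed subset of $Z\times\mathbb N^{\mathbb N}$. It is *coanalytic* if its complement is analytic. It is *PCA* if it is the projection of a coanalytic subset of $Z\times\mathbb N^{\mathbb N}$. Analytic and PCA sets are preserved by continuous images and by intersections with Borel sets. In an uncountable Polish space the inclusions Borel $\subset$ analytic $\subset$ PCA are strict.

DEFINITION **4** *A closed convex cone $T\subset X\times Y$ realizes a cone $E\subset X$ if*

(R1) $\{0\}\times K\subset T$, *and there is $e\in Y$ with $\|u\|e\in T(u)$ for all $u\in X$;*

(R2) $\mathrm{cl}(T(X))\cap(-K)=\{0\}$;

(R3) $\mathrm{Min}\,T(u)\ne\emptyset$ *if and only if $u\in E$.*

Such a cone is always the contingent cone of a well-behaved map.

LEMMA **1** *Let $T$ realize $E$. Then there is a map $F:X\to Y$ with closed convex graph and bounded range such that $0\in F(0)$, $0\in\mathrm{int}(\mathrm{dom}(F))$, the point $0$ is Benson proper minimal in $F(X)$, and*

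$$T_{\mathrm{gr}(F)}(0,0)=T_{\mathrm{epi}(F)}(0,0)=T.$$

*In particular, $E\in\mathcal D(K)$. If $X=R^m$ and $Y$ is separable, the graph can be chosen compact.*

Proof. Put $F(x)=T(x)\cap B_Y$. Then $\mathrm{gr}(F)\subset\mathrm{epi}(F)\subset T=\mathrm{cl\,cone}(\mathrm{gr}(F))$, which gives the two contingent cones. The other properties follow from (R1) and (R2).

For the last assertion, take a dense sequence $\{z_n\}$ in the intersection of $T$ with the unit ball. Let $\mathrm{gr}(F)$ be the closed convex hull of $0$ and the points $z_n/n$. This set is compact, and the same inclusions hold. The convex cone generated by $\mathrm{dom}(F)$ is dense in $R^m$, hence equal to $R^m$. Thus $0\in\mathrm{int}(\mathrm{dom}(F))$. ■

We shall encode $E$ on the boundary of a Lorentz cone. Fix an injective linear operator $J:X\to\ell^2$ with $\|J\|\le1$, which exists because $X$ is separable. Let $H=\ell^2\times R$, with Hilbert norm $|\cdot|$ and unit sphere $S$. Put

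$$L=\{(\xi,t)\in H\times R\mid|\xi|\le t\},\qquad l_\zeta(\xi,t)=t-\langle\zeta,\xi\rangle\quad(\zeta\in S).$$

On $L$ we have $l_\zeta\ge0$, with equality only if $\xi=t\zeta$.

LEMMA **2** *Let $E\subset X$ be an analytic (respectively, PCA) cone. There is a $G_\delta$ (respectively, coanalytic) set $\Gamma\subset S$, all of whose points have last coordinate in $(0,\frac12)$, such that for $u\ne0$*

$$u\in E\iff\frac{(Ju,s)}{|(Ju,s)|}\in\Gamma\ \text{ for some } s\in R.\tag{2}$$

Proof. The set $E_1=\{Ju/|Ju|\mid u\in E\setminus\{0\}\}$ is analytic (PCA) in the unit sphere $S_0$ of $\ell^2$. The irrationals of $(0,\frac12)$ form a $G_\delta$ set homeomorphic to $\mathbb N^{\mathbb N}$. Hence $E_1$ is the projection of a $G_\delta$ (coanalytic) subset of $S_0\times(0,\frac12)$. Let $\Gamma$ be the image of this subset under $(v,\sigma)\mapsto(\sqrt{1-\sigma^2}\,v,\sigma)$, a homeomorphism onto an open subset of $S$. Then (2) holds because $J$ is injective and $E$ is a cone. ■

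The next lemma uses the well-known freedom of concave functions on the boundary of a ball. *Superlinear* means concave and positively homogeneous.

LEMMA **3** (i) *For every open $U\subset S$ there is an upper semicontinuous superlinear function $r_U$ on $L$ with $0\le r_U(\xi,t)\le t$, such that $r_U(\zeta,1)=0$ for $\zeta\in U$, and $r_U(\xi,t)\ge|\xi|$ whenever $\xi\ne0$ and $\xi/|\xi|\notin U$.*

(ii) *For every $G_\delta$ set $\Gamma\subset S$ there is an upper semicontinuous superlinear function $\rho$ on $L$ with $0\le\rho(\xi,t)\le t$, such that $\rho(\zeta,1)=0$ for $\zeta\in\Gamma$, and $\rho(\xi,t)>0$ whenever $\xi\ne0$ and $\xi/|\xi|\notin\Gamma$.*

Proof. (i) Put $\delta(\zeta)=\min\{1,\mathrm{dist}(\zeta,S\setminus U)\}$ and

$$r_U(\xi,t)=\min\Big\{t,\ \inf_{\zeta\in U}\frac{2\,l_\zeta(\xi,t)}{\delta(\zeta)^2}\Big\}.$$

This is an infimum of continuous linear functions that are nonnegative on $L$. It vanishes at $(\zeta,1)$ for $\zeta\in U$. If $\zeta'=\xi/|\xi|\notin U$ and $\zeta\in U$, then

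$$2\,l_\zeta(\xi,t)\ge2|\xi|(1-\langle\zeta,\zeta'\rangle)=|\xi|\,|\zeta-\zeta'|^2\ge|\xi|\,\delta(\zeta)^2.$$

(ii) Write $\Gamma=\bigcap_{j\ge1}U_j$ with decreasing open sets $U_j$, and put $\rho=\frac12\inf_j(2^{-j}t+r_{U_j})$. Clearly $\rho(\zeta,1)=0$ for $\zeta\in\Gamma$. If $\xi/|\xi|\notin U_N$, then $\rho(\xi,t)\ge2^{-N-1}|\xi|$. ■

THEOREM **2** *Let $X$ be separable, and let $K$ be any closed convex pointed cone in $Y$.*

(a) *If $K$ has property* (M)*, then every $K$-convex map with $D_\uparrow F(\bar x,\bar y)(0)\ne\emptyset$ is contingently epidifferentiable at $(\bar x,\bar y)$, and $\mathcal D(K)=\{X\}$.*

(b) *If $K$ does not have property* (M)*, then every analytic cone $E\subset X$ is realized by some $T$, and so belongs to $\mathcal D(K)$.*

Proof. Part (a) follows from the remarks after Definition 2, since all $T(u)$ are nonempty when $\bar x\in\mathrm{int}(\mathrm{dom}(F))$.

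For (b), let $C$ be an admissible set without minimal points. We may assume that $0\in C$. We shall interpolate between $C$ and a two-dimensional section of $C$, using the function $\rho$ to limit the weight of $C$.

*Step 1. A plane section.* Since $K\ne\{0\}$, we have $C\ne Y$, so some nonzero $a\in Y^*$ is bounded below on $C$. Suppose that all such functionals are multiples of $a$. Then $C=a^{-1}(I)$ for a closed interval $I$ bounded below, and $\ker a\subset0^+C$. Hence $a$ is strictly positive on $K\setminus\{0\}$, and its minimizers on $C$ are minimal points, a contradiction.

Thus there are linearly independent $a,b\in Y^*$ bounded below on $C$. After scaling, $a,b\ge-\frac12$ on $C$. Both are nonnegative on $0^+C\supset K$. Choose $e,e'\in Y$ with $a(e)=b(e)=a(e')=1$ and $b(e')=-1$. Then $a,b$ are coordinates on the plane $V=\mathrm{span}\{e,e'\}$. For $|\theta|<1$ put

$$g_\theta=\tfrac{1-\theta}2\,a+\tfrac{1+\theta}2\,b,\qquad\text{so that}\quad g_\theta(te+se')=t-\theta s.$$

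Both weights are positive. Therefore $g_\theta$ has compact sublevel sets on $C\cap V$, and

$$z\in0^+C\cap V,\quad g_\theta(z)\le0\quad\Longrightarrow\quad z=0.\tag{3}$$

The function $m(\theta)=\min\{g_\theta(c)\mid c\in C\cap V\}$ takes values in $[-\frac12,0]$. It is concave, hence continuous, on $(-1,1)$.

Write $C_\lambda=\lambda C$ for $\lambda>0$, and $C_0=0^+C$. The set $\{(\lambda,y)\mid\lambda\ge0,\ y\in C_\lambda\}$ is the closed convex cone generated by $\{1\}\times C$. In particular, $C_\lambda+C_\mu\subset C_{\lambda+\mu}$. Also $a,b\ge-\lambda/2$ on $C_\lambda$.

*Step 2. The cone $T$.* Take $\Gamma$ from Lemma 2 and $\rho$ from Lemma 3(ii). Let $T$ consist of all pairs $(u,y)$ such that

$$y=te+se'+v+w\tag{4}$$

for some $s,t,\lambda,v,w$ satisfying

$$(Ju,s,t)\in L,\qquad0\le\lambda\le\rho(Ju,s,t),\qquad v\in C_{t-\lambda}\cap V,\qquad w\in C_\lambda.\tag{5}$$

The tuples $(u,s,t,\lambda,v,w)$ satisfying (5) form a closed convex cone, so $T$ is a convex cone. It contains $(0,k)$ for $k\in K$: take $w=k$ and all other variables zero. It contains $(u,\|u\|e)$: take $t=\|u\|$ and $s=\lambda=0$, $v=w=0$. This proves (R1). Since $v+w\in C_t$, every representation (4), (5) satisfies

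$$g_0(y)\ge t/2.\tag{6}$$

To see that $T$ is closed, let $(u_n,y_n)\in T$ converge, and choose representations. By (6) the numbers $t_n$ are bounded, and so are $s_n$ and $\lambda_n$. Hence $v_n+w_n$ is bounded. The functionals $a,b$ are bounded below on both $\{v_n\}$ and $\{w_n\}$, so they are bounded on $\{v_n\}\subset V$. Along a subsequence, $s_n,t_n,\lambda_n,v_n$ converge, and then so does $w_n$. The limits satisfy (4) and (5).

Now let $y_n\in T(u_n)$ and $y_n\to-k$ with $k\in K$. Since $g_0(k)\ge0$, (6) gives $t_n\to0$, and hence $s_n\to0$. Passing to the limit in $y_n-t_ne-s_ne'\in C_{t_n}$, we get $-k\in0^+C$, so $k=0$. This proves (R2), and also (R3) for $u=0$.

*Step 3. Directions outside $E$.* Let $u\notin E$, and let $y\in T(u)$ be represented by (4), (5). By (2) and Lemma 3, the number $\rho_0=\rho(Ju,s,t)$ is positive. We may assume that $\lambda>0$. Indeed, if $\lambda=0$, we replace $(\lambda,v,w)$ by

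$$\big(\rho_0,\ (1-\rho_0/t)v,\ w+(\rho_0/t)v\big).$$

The set $\lambda C$ has no minimal points, so $w-k\in\lambda C$ for some $k\in K\setminus\{0\}$. Then $y-k\in T(u)$. Thus $\mathrm{Min}\,T(u)=\emptyset$.

*Step 4. Directions in $E$.* Let $u\in E\setminus\{0\}$. By (2), $(Ju,s_0)=t_0\zeta$ for some $s_0\in R$, $t_0>0$ and $\zeta\in\Gamma$. The last coordinate of $\zeta$ is $\sigma=s_0/t_0\in(0,\frac12)$. The continuous function $\theta-\sigma(1+m(\theta))$ is negative at $0$ and nonnegative at $\sigma$. Choose $\theta\in(0,\sigma]$ with

$$\theta=\sigma(1+m(\theta)),$$

and $c\in C\cap V$ with $g_\theta(c)=m(\theta)$. Then $y_0=t_0e+s_0e'+t_0c$ belongs to $T(u)$. We show that it is minimal.

Let $k\in K$ and let $y_0-k\in T(u)$ be represented by (4), (5). The vector

$$z=v+w+k=y_0-te-se'$$

lies in $C_t\cap V$, so $g_\theta(z)\ge t\,m(\theta)$. By the choice of $\theta$,

$$(1+m(\theta))(t_0-\sigma s_0)=g_\theta(y_0)=t-\theta s+g_\theta(z)\ge(1+m(\theta))(t-\sigma s).$$

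Hence $l_\zeta(Ju,s,t)\le l_\zeta(Ju,s_0,t_0)=0$, which forces $(Ju,s)=t\zeta$. As $Ju\ne0$, we obtain $t=t_0$ and $s=s_0$.

It follows that $\lambda\le t_0\rho(\zeta,1)=0$. Thus $w\in0^+C$, $v\in t_0(C\cap V)$ and $z=t_0c$. The vector $w+k=t_0c-v$ lies in $0^+C\cap V$ and satisfies $g_\theta(w+k)\le0$. By (3), $-k=w\in0^+C$, and so $k=0$. This completes the proof of (R3). ■

For facially exposed cones in separable spaces, the faces decide between the two cases.

COROLLARY **1** *Let $Y$ be separable and $K$ facially exposed. The following are equivalent:*

(i) *$K$ is facially compact;*

(ii) *(1) holds for every $K$-convex map into $Y$ with $D_\uparrow F(\bar x,\bar y)(0)\ne\emptyset$;*

(iii) *every contingent epiderivative of a $K$-convex map $F:R^2\to Y$ has a Borel domain;*

(iv) *$K$ has property* (M).

Proof. Theorem 1 gives (i)$\Rightarrow$(ii). Under (ii), each domain in (iii) is empty or a convex cone in the plane, hence Borel. Theorem 2(b) gives (iii)$\Rightarrow$(iv), because the circle has analytic non-Borel subsets.

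Suppose that (i) fails, and let $\mathcal G$ be a downward directed family of nonzero faces whose closures meet only at $0$. By the Lindelöf property, $\bigcap_j\mathrm{cl}\,G_j=\{0\}$ for some sequence $\{G_j\}\subset\mathcal G$. Functionals exposing the faces $\mathrm{cl}\,G_j$ satisfy the assumptions of Proposition 1, so (iv) fails. ■

We next show that, for the usual cones, Theorem 2 produces all possible domains. Consider the condition

(W) there are weakly compact sets $W_n\subset K\setminus\{0\}$ with $K\setminus\{0\}=\bigcup_{n\ge1}(W_n+K)$.

For separable $Y$ it holds in each of the following cases.

- $K\cap B_Y$ is weakly compact. Intersect $K$ with countably many closed balls that miss $0$ and cover $Y\setminus\{0\}$.
- $K$ is the positive cone of a Banach lattice with order continuous norm. Order intervals are then weakly compact. Take $W_n=\{k\in[0,e]\mid\varphi(k)\ge1/n\}$, where $e$ is a weak unit and $\varphi$ is strictly positive.
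- $K=C[0,1]_+$. Take singletons consisting of nonzero tent functions with rational parameters.

PROPOSITION **2** *Let $X$ and $Y$ be separable and let $F$ be $K$-convex. Then $\mathrm{dom}(D_\uparrow F(\bar x,\bar y))$ is PCA. Under* (W) *it is analytic.*

Proof. With $T$ as in Definition 1, the domain is the projection of $T\setminus T'$, where $T'=T+(\{0\}\times(K\setminus\{0\}))$. The set $T'$ is a continuous image of a Polish space, so $T\setminus T'$ is coanalytic. Under (W), $T'=\bigcup_n\big(T+(\{0\}\times W_n)\big)$. Each term is closed, being the sum of a weakly closed set and a weakly compact set. Hence $T\setminus T'$ is a $G_\delta$ set. ■

Combining Theorem 2, Proposition 2 and Example 2, we obtain the following classification.

COROLLARY **2** *Let $X$ and $Y$ be separable and let $K$ satisfy* (W)*, as it always does when $Y$ is reflexive. Then $\mathcal D(K)$ is either $\{X\}$ or the family of all analytic cones in $X$. The second case holds for the natural cones of $\ell^p$, $L^p[0,1]$ ($1\le p<\infty$), $c_0$ and $C[0,1]$.*

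## 4. Domains in nonreflexive spaces

It is known that the extreme points of a noncompact closed convex set can form a non-Borel set (Jayne and Rogers, 1977, Kaufman, 1987). A similar phenomenon for minimal points leads to domains that are not analytic.

We need the Kadec–Pełczyński criterion (Theorem 1.5.6 of Albiac and Kalton, 2006): a bounded set whose norm closure misses $0$ contains a basic sequence, unless its weak closure is weakly compact and misses $0$. Basic sequences inside cones are selected in the same way by Casini, Miglierina, Polyrakis and Xanthos (2013). The cone $K'$ below is built from the standard description of measures on $\mathbb N^{\mathbb N}$ by their values on cylinders.

THEOREM **3** *Let $X$ be separable and suppose that $K\cap B_Y$ is not weakly compact. Then $K$ contains a closed convex cone $K'$ with a bounded base such that, for the order given by $K'$, every PCA cone $E\subset X$ is realized.*

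Proof. *Step 1. The cone $K'$.* Take a sequence $\{z_n\}\subset K\cap B_Y$ with no weakly convergent subsequence. Passing to a subsequence, we find $\chi\in Y^*$ with $\frac12\le\chi(z_n)\to1$. The set $\{z_n/\chi(z_n)\}$ is not relatively weakly compact. It therefore contains a bounded basic sequence, on which $\chi=1$.

Label the terms of this sequence $x_+$, $x_-$ and $x_\nu$, where $\nu$ runs over the nonempty finite sequences of positive integers. Extend the coordinate functionals to $f_+,f_-,f_\nu\in Y^*$, with norms bounded by a common constant $M$. Let $Q\subset K$ be the closed cone of those elements of the closed span whose coordinates are all nonnegative.

On $Q$ the sum of all coordinates equals $\chi$, so $\chi$ defines a bounded base. Moreover, the sum of any set of coordinates is continuous on $Q$. Indeed, this sum and the complementary one are lower semicontinuous and add up to $\chi$. Hence the convex cone

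$$K'=\Big\{k\in Q\ \Big|\ f_\nu(k)=2\sum_{i\ge1}f_{\nu i}(k)\text{ for all }\nu\Big\}$$

is closed. Here $\nu i$ denotes $\nu$ followed by $i$.

For $\beta\in\mathbb N^{\mathbb N}$ write $\beta|n=(\beta_1,\dots,\beta_n)$. The cone $K'$ contains $x_+$, $x_-$ and the nonzero vectors $k_\beta=\sum_{n\ge1}2^{-n}x_{\beta|n}$. If a coordinate $f_\nu$ is positive at $k\in K'$, so are the coordinates of all predecessors of $\nu$ and of some successor. Therefore

$$k\in K'\setminus\{0\},\ \ f_+(k)=f_-(k)=0\quad\Longrightarrow\quad f_{\beta|n}(k)>0\ \text{ for some }\beta\text{ and all }n.\tag{7}$$

*Step 2. The cone $T$.* Take a coanalytic set $\Gamma$ from Lemma 2. The analytic set $S\setminus\Gamma$ has a Suslin representation

$$S\setminus\Gamma=\bigcup_\beta\bigcap_{n\ge1}A_{\beta|n}$$

with closed sets $A_\nu\subset S$. By inserting a dummy first index, we may assume that $A_\nu$ does not depend on the first entry $\nu_1$ of $\nu$. Let $r_\nu$ be the function of Lemma 3(i) for $U=S\setminus A_\nu$. Put $t=f_++f_-$, $s=f_+-f_-$, $\pi(u,y)=(Ju,s(y),t(y))$ and

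$$T=\{(u,y)\mid\pi(u,y)\in L,\ \ f_\nu(y)+\nu_1r_\nu(\pi(u,y))\ge0\text{ for all }\nu\}.$$

This is a closed convex cone, and it satisfies (R1) for $K'$ with $e=(x_++x_-)/2$. On $\mathrm{cl}(T(X))$ we have $t\ge0$ and $f_\nu+\nu_1t\ge0$. If $k\in K'$ and $-k$ satisfies these inequalities, then all coordinates of $k$ vanish. This proves (R2), and also (R3) for $u=0$.

*Step 3. Directions outside $E$.* Let $u\notin E$, $y\in T(u)$ and $\xi=(Ju,s(y))$. By (2) there is $\beta$ with $\xi/|\xi|\in A_{\beta|n}$ for all $n$. We may take $\beta_1$ so large that $\beta_1|\xi|\ge M\|y\|+1$. Subtracting $k_\beta$ from $y$ does not change $\pi(u,y)$, and it affects only the constraints with $\nu=\beta|n$. For these,

$$f_\nu(y-k_\beta)+\beta_1r_\nu(\pi(u,y))\ge-M\|y\|-1+\beta_1|\xi|\ge0.$$

Thus $y-k_\beta\in T(u)$, and $y$ is not minimal.

*Step 4. Directions in $E$.* Let $u\in E\setminus\{0\}$. Write $(Ju,s_0)=t_0\zeta$ with $t_0>0$, $\zeta\in\Gamma$ and $\sigma=s_0/t_0\in(0,\frac12)$. The point

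$$y_0=\tfrac12(t_0+s_0)x_++\tfrac12(t_0-s_0)x_-$$

belongs to $T(u)$. If $k\in K'$ and $y_0-k\in T(u)$, then

$$0\le l_\zeta(\pi(u,y_0-k))=-t(k)+\sigma s(k)\le-t(k)/2.$$

Hence $f_+(k)=f_-(k)=0$ and $\pi(u,y_0-k)=t_0(\zeta,1)$. The constraints now give $f_\nu(k)=0$ whenever $\zeta\notin A_\nu$. If $k\ne0$, then (7) yields $\beta$ with $\zeta\in\bigcap_nA_{\beta|n}$, contrary to $\zeta\in\Gamma$. So $y_0$ is minimal. ■

COROLLARY **3** *Let $X$ and $Y$ be separable and $K\neq\{0\}$. The union of the families $\mathcal D(K')$ over all closed convex cones $K'\subset K$ is*

(i) *$\{X\}$, if $K$ has a weakly compact base;*

(ii) *the family of all analytic cones in $X$, if $K\cap B_Y$ is weakly compact but $K$ has no weakly compact base;*

(iii) *the family of all PCA cones in $X$, if $K\cap B_Y$ is not weakly compact.*

*Moreover, $Y$ is reflexive if and only if, for every closed convex pointed cone $K\subset Y$, all contingent epiderivatives of $K$-convex maps $R^2\to Y$ have analytic domains.*

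Proof. Part (i) follows from Theorem 1, and part (iii) from Theorem 3 and Proposition 2.

In case (ii), every $K'$ satisfies (W), so only analytic cones occur. By separability, some $\varphi\in K^*$ is strictly positive on $K\setminus\{0\}$. The base it defines is unbounded, since otherwise it would be weakly compact. Hence there are unit vectors $z_n\in K$ with $\varphi(z_n)\to0$. They have a weak cluster point, which must be $0$, so they contain a basic sequence. The positive cone $K'$ of this sequence satisfies the assumptions of Proposition 1 with the extended coordinate functionals. Theorem 2(b) now applies.

If $Y$ is reflexive, the domains are analytic by Proposition 2. If not, take $\chi\in Y^*$ of norm one and $K=\{y\mid\|y\|\le2\chi(y)\}$. This cone has nonempty interior, so it falls under (iii). ■

## 5. Optimality conditions and sensitivity analysis

The sufficient optimality condition in Theorem 2 of Bednarczuk and Song (1998) assumes (1). For facially compact cones this assumption reduces to existence in one direction.

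COROLLARY **4** *Let $K$ be facially compact, let $F$ be $K$-convex, and let $D_\uparrow F(\bar x,\bar y)(0)\ne\emptyset$. If*

$$D_\uparrow F(\bar x,\bar y)(x-\bar x)\cap(-K\setminus\{0\})=\emptyset,\quad\text{for all } x\in\mathrm{dom}(F),\tag{8}$$

*then $\bar y\in\mathrm{Min}F(X)$. For every cone without property* (M) *this implication fails, already for $X=R$.*

Proof. Suppose that $\bar y-k\in F(x)$ with $k\in K\setminus\{0\}$. By convexity and Theorem 1, $-k\in D_\uparrow F(\bar x,\bar y)(x-\bar x)+K$, which contradicts (8).

If (M) fails, let $T\subset R\times Y$ realize $\{0\}$. Take $e$ from (R1) and $k\in K\setminus\{0\}$, and put $F(x)=T(x)-x(e+k)$. The epiderivative at $(0,0)$ has domain $\{0\}$, and (8) holds by (R2). However, $-k\in F(1)$. ■

Now regard $X$ as a space of parameters. For $\Phi:X\to Y$, let $P(x)=\mathrm{Min}\,\Phi(x)$ be the perturbation map. We consider the following hypothesis, modelled on Corollary 2 of Bednarczuk and Song (1998):

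(H) $\mathrm{epi}(\Phi)$ is closed and convex, $\bar x\in\mathrm{int}(\mathrm{dom}(\Phi))$, and $\bar y$ is a Benson proper minimal point of $\Phi(\bar x)$.

THEOREM **4** (a) *Let $K$ be facially compact and let* (H) *hold. Then $\Phi(x)\subset P(x)+K$ for all $x$, the epiderivative $D_\uparrow P(\bar x,\bar y)$ exists in every direction, and*

$$\mathrm{epi}(D_\uparrow P(\bar x,\bar y))=T_{\mathrm{epi}(\Phi)}(\bar x,\bar y).$$

(b) *Let $Y$ be separable and suppose that $K$ does not have property* (M)*. For every analytic cone $E\subset R^m$ there is a map $\Phi:R^m\to Y$ with compact convex graph which satisfies* (H) *at $(0,0)$, has $\Phi(x)\subset P(x)+K$ for all $x$, and has*

$$\mathrm{dom}(D_\uparrow P(0,0))=E.$$

Proof. (a) Put $T_0=\mathrm{cone}(\mathrm{epi}(\Phi)-(\bar x,\bar y))$ and $T=\mathrm{cl}\,T_0$. The map $\Phi+K$ has closed convex graph, and $\bar x$ is interior to its domain. By the Robinson–Ursescu theorem (see Aubin and Frankowska, 1990), $\mathrm{dist}(\bar y,\Phi(x)+K)=O(\|x-\bar x\|)$ as $x\to\bar x$. Hence there is $c>0$ such that each $T_0(u)$ contains a vector of norm at most $c\|u\|$.

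Let $(u_n,v_n)\in T_0$ converge to $(0,v)$, and choose $z_n\in T_0(-u_n)$ with $z_n\to0$. Then

$$v_n+z_n\in T_0(0)=\mathrm{cone}(\Phi(\bar x)+K-\bar y).$$

Thus $T(0)=\mathrm{cl}\,T_0(0)$, and proper minimality gives $T(0)\cap(-K)=\{0\}$.

For $x\in\mathrm{dom}(\Phi)$, the closed convex set $\Phi(x)+K$ lies in $\bar y+T(x-\bar x)$. Its recession cone is therefore contained in $T(0)$, so the set is admissible. Its minimal points are those of $\Phi(x)$. By Theorem 1, $\mathrm{epi}(P)=\mathrm{epi}(\Phi)$. Since every $T(u)$ is nonempty, a second application of Theorem 1 completes the proof of (a).

(b) Take the map with compact graph given by Theorem 2(b) and Lemma 1. Its epigraph is the sum of a compact set and a closed set, so (H) holds. In a compact set every point lies above a minimal point, by Zorn's lemma. Hence $\mathrm{epi}(P)=\mathrm{epi}(\Phi)$, and $D_\uparrow P(0,0)=D_\uparrow\Phi(0,0)$ has domain $E$. ■

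**Note.** Theorem 2 holds for all closed convex pointed cones, but property (M) has been characterized through faces only in the setting of Corollary 1. For other cones, Theorem 1 gives a sufficient condition and Proposition 1 a necessary one. We do not have an exact description by faces in that generality.

## References

ALBIAC, F. and KALTON, N.J. (2006) *Topics in Banach Space Theory.* Springer, New York.

AUBIN, J.P. and FRANKOWSKA, H. (1990) *Set-Valued Analysis.* Birkhäuser, Boston.

BEDNARCZUK, E.M. and SONG, W. (1998) Contingent epiderivative and its applications to set-valued optimization. *Control and Cybernetics*, **27**, 3.

BORWEIN, J.M. (1983) On the existence of Pareto efficient points. *Math. Oper. Res.*, **8**, 64–73.

CASINI, E., MIGLIERINA, E., POLYRAKIS, I.A. and XANTHOS, F. (2013) Reflexive cones. *Positivity*, **17**, 911–933.

CHEN, G.Y. and JAHN, J. (1998) Optimality conditions for set-valued optimization problems. *Math. Meth. Oper. Res.*, **48**, 187–200.

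EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324–353.

HA, T.X.D. (1994) On the existence of efficient points in locally convex spaces. *J. Global Optim.*, **4**, 265–278.

JAYNE, J.E. and ROGERS, C.A. (1977) The extremal structure of convex sets. *J. Funct. Anal.*, **26**, 251–288.

KAUFMAN, R. (1987) Co-analytic sets and extreme points. *Bull. London Math. Soc.*, **19**, 72–74.

KECHRIS, A.S. (1995) *Classical Descriptive Set Theory.* Springer, New York.

LUC, D.T. (1989) *Theory of Vector Optimization.* Springer, Berlin.

LUC, D.T. (1990) Recession cones and the domination property in vector optimization. *Math. Programming*, **49**, 113–122.

PHELPS, R.R. (1974) Support cones in Banach spaces and their applications. *Adv. Math.*, **13**, 1–19.

RODRÍGUEZ-MARÍN, L. and SAMA, M. (2007) About contingent epiderivatives. *J. Math. Anal. Appl.*, **327**, 745–762.
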